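# Short Proofs for Incentive Design with Adaptive Agents

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A principal offers payments to an agent whose value for an action changes arbitrarily each time he selects it. Chen, Kung, Parkes, Procaccia, and Zhang proved that, under a per-period budget, always placing the whole budget on a target action induces that action as early and as often as any policy can, even one that knows the future. We prove this theorem by comparing two numbers. The argument needs no induction, no threshold lemma, and no outside result. We also shorten the proofs of their theorems for an across-period budget. In particular, we reduce their impossibility result to guessing a single round, which shows that the best randomized competitive ratio over $R$ rounds is $\Theta(R)$.

**Categories and Subject Descriptors:** F.2 [Theory of Computation]; J.4 [Computer Applications]

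**General Terms:** Algorithms, Economics, Theory

**Keywords:** Principal-agent problem, multi-armed bandits, competitive analysis

## 1. INTRODUCTION

A city would like a commuter to take the bus. A clinic would like a patient to exercise. Either can offer a reward, but the person's opinion of each option shifts with use, in ways that the city or clinic cannot see. It may then seem worthwhile to pay for a competing option, in the hope that the person tires of it sooner.

Chen et al. [1] modeled such situations and showed that this never helps a principal whose budget is renewed each period. Their central positive theorem says that offering everything on the target is optimal on every instance. When one budget must cover all periods, they showed that repeated selections can be optimized efficiently offline but cannot be approximated online.

**Our results.** Our main contribution is a proof of the optimality theorem in a few lines (Lemma 1). If a rival policy obtains the target more often, then it obtains some other action less often. We take the lowest value that each of these two actions reaches in both runs. The two runs then force opposite inequalities between these numbers. This one argument gives Theorems 1, 2, and 3 of [1].

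We also reprove the remaining two theorems, keeping the original numbering. For the impossibility result, we give instances on which the principal obtains at most one selection unless she starts paying in exactly the right round. The resulting lower bound is linear in the horizon, which is tight. For the offline result, we verify a formula for the least budget that buys $m$ selections.

**Related work.** The closest work is [1], to which the model and the five original theorems are due; see also Kung's thesis [3]. We know of no later simplification, and our comparisons are with [1]. Its optimality proof begins with a two-part threshold lemma, describing the states of all non-target actions before and at the first time that all their values are at most a given level. It then chooses a level from the minimum value of the target, shows that the time to the $m$-th selection is minimized, and converts this to a fixed horizon. We keep the idea of taking the target's minimum value. Treating one competitor in the same way makes the other steps unnecessary.

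Running minima are a classical tool for bandit problems, appearing as Mandelbaum's lower envelopes [5] and Weber's prevailing charges [7]. Our lower bound uses prices that improve until an unknown moment. That device is used in [1] and is standard in online search and one-way trading [2]. What we add is a second price that consumes exactly what is left after the best first price. More recent work on principal-agent bandits studies the principal's regret [4, 6]. None of our proofs relies on a cited result.

## 2. THE BASIC MODEL

There are $n \ge 2$ actions, one of which is the target $g$. An *instance* assigns to each action $i$ an arbitrary real sequence $v_i(0), v_i(1), \ldots$. After $k$ selections of $i$, its current value is $v_i(k)$, written $v_i(x_i^k)$ in [1].

In each round the principal offers a non-negative incentive on each action. The agent selects an action that maximizes current value plus incentive, and only the incentive on that action is paid. As in [1], the target wins ties, and other ties are resolved arbitrarily. A *run* is a sequence of offers and selections that obeys these rules. We consider two objectives.[^1]

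PROBLEM 1 (INDUCE-ONCE). *Make the first selection of $g$ occur as early as the budget allows.*

PROBLEM 2 (INDUCE-MULTI). *Obtain as many selections of $g$ in $R$ rounds as the budget allows.*

**The online model.** An online policy sees past selections, while an offline policy knows the instance. A policy for INDUCE-MULTI is *$\alpha$-competitive* if, on every instance, the offline optimum is at most $\alpha$ times the policy's expected number of target selections.

A guarantee for every instance also covers stochastic updates, since each action's trajectory can be sampled in advance. For a deterministic policy it covers adaptively chosen values too, since the resulting play is a run on the instance that the adversary ends up producing.

[^1]: Chen et al. count the selections made before time $R$. This only shifts $R$ by one.

## 3. PER-PERIOD BUDGET

Under a per-period budget $B>0$, every incentive must lie in $[0,B]$. The policy of interest is the following.

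DEFINITION 1 ([1]). *The policy OPT ('only provide to target') offers $B$ on $g$ and nothing on any other action, in every round.*

LEMMA 1 (COMPARISON LEMMA). *Fix an instance and a number of rounds $R$. A run in which each payment is at most $B$ cannot select $g$ more often than a run of OPT.*

PROOF. Suppose that the OPT run selects $g$ exactly $p$ times and a rival run selects it more than $p$ times. The runs have equal length, so some action $h \ne g$ is selected exactly $q$ times in the rival run and more than $q$ times in the OPT run. Let

$$u=\min_{0\le k\le p} v_g(k), \qquad w=\min_{0\le k\le q} v_h(k).$$

The rival run selects $g$ at each of the values $v_g(0),\ldots,v_g(p)$, and so at value $u$. Throughout that run $h$ has value at least $w$. Hence $u+B\ge w$.

The OPT run selects $h$ at each of the values $v_h(0),\ldots,v_h(q)$, and so at value $w$. Throughout that run $g$ has value at least $u$, carries the incentive $B$, and wins ties. Hence $w>u+B$, a contradiction. □

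### 3.1 Induce once

THEOREM 1. *With a per-period budget, OPT attains the offline optimum of* INDUCE-ONCE *on every instance.*

PROOF. If some policy induces $g$ in round $t$, then OPT does so by round $t$, by Lemma 1 with $R=t$. □

### 3.2 Induce multiple times

THEOREM 2. *With a per-period budget, OPT attains the offline optimum of* INDUCE-MULTI *on every instance and for every $R$.*

PROOF. Apply Lemma 1 to an optimal offline run. □

## 4. FIXED ACROSS-PERIOD BUDGET

We now require the sum of all payments in a run to be at most $B$.

### 4.1 Induce once

For this objective, OPT stops making offers once $g$ has been selected.

THEOREM 3. *With an across-period budget, OPT attains the offline optimum of* INDUCE-ONCE *on every instance.*

PROOF. OPT pays $B$ at most once, so it is feasible. No feasible run makes a payment above $B$, so the proof of Theorem 1 applies. □

### 4.2 Induce multiple times

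Suppose that the agent will adopt the target for good after trying it twice, and that the budget covers two trials only if the first is bought at the lowest price. A principal who watches the price fall must then guess when it will stop falling. This gives a quantitative form of Theorem 4 of [1].

THEOREM 4. *With an across-period budget, fix $R\ge2$ and a randomized online policy, which may know $R$ and see all current values. There is a two-action instance, independent of the policy's coin tosses, on which the offline optimum of* INDUCE-MULTI *exceeds $R/2$ and the policy obtains at most $3$ selections of $g$ in expectation. In particular, no such policy has a bounded competitive ratio.*

The instances and the proof are in Appendix A.1. The bound is tight up to a constant factor. By Theorem 3, OPT obtains one selection whenever any policy does, and no policy obtains more than $R$. The best competitive ratio therefore lies between $R/6$ and $R$.

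### 4.3 Offline problem

Here the principal is given $v_i(k)$ for all $i$ and all $k<R$.

THEOREM 5. *With an across-period budget, an optimal offline policy for* INDUCE-MULTI *can be computed with $O(nR+R^2)$ arithmetic operations and comparisons.*

We use the simulation and payment amounts of [1], but omit that policy's waiting phase. Simulate the agent for $R$ rounds with $g$ removed and no incentives, and let $w_s$ be the value at which he selects an action in round $s$. For $1\le m\le R$, put

$$\theta_m=\min_{1\le s\le R-m+1} w_s, \qquad C_m=\sum_{k=0}^{m-1}\max\{0,\theta_m-v_g(k)\}.$$

DEFINITION 2. *The policy $P_m$ offers $\max\{0,\theta_m-v_g(k)\}$ on $g$ whenever $g$ has been selected $k<m$ times. It makes no other offers.*

LEMMA 2. *Every $R$-round run with at least $m$ selections of $g$ costs at least $C_m$. The policy $P_m$ obtains at least $m$ selections in $R$ rounds at cost $C_m$.*

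The proof is in Appendix A.2. Theorem 5 follows by computing all the $C_m$ and using $P_m$ for the largest $m$ with $C_m\le B$. If there is no such $m$, the optimum is zero and the principal offers nothing.

## 5. DISCUSSION

Table 1 compares the ingredients of the two sets of proofs.

| Result | Proof in [1] | Proof here |
|---|---|---|
| Optimality of OPT (Thms 1–3) | Two-part threshold lemma, separate arguments for one and for $m$ selections, conversion to a fixed horizon | One comparison of two minima |
| Unbounded ratio (Thm 4) | Geometric phases, a lemma on expected spending in each phase, summation over phases | The policy must guess one round |
| Offline algorithm (Thm 5) | Auxiliary minimax identity, threshold lemma, case analysis | Two counting arguments |

**Table 1: What each proof requires.**

The proof of Lemma 1 examines only two actions and one round of each run. It also works when ties follow any fixed priority order, because one of its two inequalities is then strict. It cannot extend to tie-breaking rules that vary with time. For example, let $B=1$, let $g$ always have value $0$, let $h$ have values $1,2,2,\ldots$, and let a third action always have value $1/2$. If $h$ wins ties in the first round and $g$ wins them afterwards, then OPT never induces $g$. A policy that first pays for the third action induces $g$ in the second round.

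To rule out a competitive ratio of $k$, the argument in [1] uses more than $(10k)^{10k}$ rounds, while ours uses $6k$. The earlier argument does have two features that its theorem does not assert: the target's value is constant, and the budget need only hold in expectation. Our linear bound uses a changing target value and the hard budget of the model.

## APPENDIX

## A. PROOFS

### A.1 Proof of Theorem 4

Scale so that $B=1$, and let $N=\lceil R/2\rceil$. For $1\le j\le N$, the instance $\mathcal I_j$ has two actions with value sequences

$$v_h:\ 1,\ \tfrac12,\ \ldots,\ \tfrac1j,\ 2,\ 2,\ \ldots \qquad\qquad v_g:\ 0,\ \tfrac2j-1,\ 2,\ 2,\ \ldots$$

An offline principal offers nothing before round $j$. She then pays $1/j$ for $g$ in round $j$ and $1-1/j$ in round $j+1$, after which the agent selects $g$ for free. This gives $R-j+1>R/2$ selections.

Now suppose that a feasible run on $\mathcal I_j$ selects $g$ at least twice, first in round $t$. Then $t\le j$, since a later first selection costs at least $2$. The value of $h$ is never below $1/j$, so the first two selections together cost at least $1/t+(1-1/j)$. The budget forces $t=j$.

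Let $\tau$ be the round in which the given policy first induces $g$ on $\mathcal I_N$, or $\infty$ if it never does. Choose $j\le N$ with $\Pr[\tau=j]\le1/N$. In any round $t\le j$ with no earlier selection of $g$, both $\mathcal I_j$ and $\mathcal I_N$ display the values $0$ for $g$ and $1/t$ for $h$. So on $\mathcal I_j$, too, the first selection occurs in round $j$ with probability at most $1/N$. Outside that event $g$ is selected at most once. The expected number of selections is therefore at most $1+R/N\le3$. □

### A.2 Proof of Lemma 2

Take an $R$-round run with at least $m$ selections of $g$, and any round in which it selects $g$. For $i\ne g$, let $b_i$ be the number of earlier selections of $i$, so that $\sum_{i\ne g} b_i\le R-m$. In its first $R-m+1$ rounds, the simulation must select some $i$ more than $b_i$ times, and hence at value $v_i(b_i)$. Thus $v_i(b_i)\ge\theta_m$. Every selection of $g$ therefore faces a competitor of value at least $\theta_m$, and the first $m$ selections cost at least $C_m$.

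For the second claim, choose $s\le R-m+1$ with $w_s=\theta_m$. For $i\ne g$, let $c_i$ be the number of selections of $i$ before round $s$ of the simulation. Then $\sum_{i\ne g} c_i\le R-m$, and $v_i(c_i)\le\theta_m$ for every $i\ne g$. Suppose that $P_m$ obtains fewer than $m$ selections in $R$ rounds. The value of $g$ plus its incentive is then always at least $\theta_m$, so no $i\ne g$ is selected more than $c_i$ times. The run has at most $(m-1)+(R-m)<R$ rounds, a contradiction. Hence $P_m$ obtains at least $m$ selections, and its payments sum to $C_m$. □
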